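\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\Prec}{\mathrm{Prc}}
\newcommand{\Merg}{\mathrm{Merg}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\title{Universal Permutation Lists for the Shapley Value\\
of Minimum Cost Spanning Tree Saving Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley value of a minimum cost spanning tree saving game can be
approximated by averaging marginal contributions over random permutations.
We ask how long a single list of permutations must be if it is to approximate
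every player's value within a factor $\alpha$ on every network with $n$ players.
For each fixed $\alpha>1$ the answer is $\Theta(n^4)$.
Up to logarithmic factors, it is $n^4/\alpha^{3/2}+n^2$ for all $\alpha\ge2$,
and it is $n^4/\varepsilon^2$ for $\alpha=1+\varepsilon$ with
$n^{-O(1)}\le\varepsilon\le1/2$.
The lists attaining these bounds are random.
We also construct longer lists explicitly. They give a deterministic
$(1+\varepsilon)$-approximation in time $n^{O(\varepsilon^{-1}\log n)}$
for $0<\varepsilon\le 1$.
\end{abstract}

\section{Introduction}\label{section:intro}

When several agents connect to one supplier through a common network, they
spend less than they would on separate lines, and they have to divide the
difference. The rule for doing so is usually agreed on before the connection
costs are known, so it should behave well whatever those costs turn out to be.

This allocation problem goes back to Claus and Kleitman~\cite{claus}.
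Bird~\cite{bird} modelled it as the minimum cost spanning tree game (MCST game)
and also considered the associated saving game. The Shapley
value~\cite{shapley} of either game is an average of marginal contributions
over all $n!$ permutations of the players. Ando~\cite{ando} proved that it is
\#P-hard to compute and gave polynomial algorithms under a chordality
assumption.

For general networks, Takase and Ando~\cite{takase} proposed a deterministic
approximation whose accuracy they assessed by experiment, and Ando and
Takase~\cite{andotakase} bounded the additive error of the Monte Carlo method.
Jimbo and Matsui~\cite{jm} obtained a relative-error guarantee by passing to
the saving game. They showed that, for a given network,
$O(n^6\varepsilon^{-2}\log(n/\delta))$ random permutations estimate all Shapley
values with relative error $\varepsilon$, with probability at least $1-\delta$.

That guarantee assumes that the network does not depend on the sample. It says
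nothing about a sample that is published in advance, after which agents build
links or report costs. We therefore ask the following question.
\begin{quote}
\emph{How many permutations are needed if one list has to serve all networks?}
\end{quote}
Let $M(n,\alpha)$ be the least length of a list, possibly with unequal
non-negative coefficients, that approximates every Shapley value of every
$n$-player MCST-saving game within a factor $\alpha$. Our results are as follows.
\begin{enumerate}
\item For every fixed $\alpha>1$ we have $M(n,\alpha)=\Theta(n^4)$.
For $0<\varepsilon\le1/2$, a random list of length $O(n^4/\varepsilon^2)$
achieves the factor $1+\varepsilon$. This is smaller than the bound
of~\cite{jm} for a single network. When $\varepsilon\ge n^{-O(1)}$, it is
optimal up to a power of $\log(1/\varepsilon)$.
\item For every $\alpha\ge2$,
\[
\Omega\!\left(\frac{n^4}{\alpha^{3/2}\log^{12}\alpha}+n^2\right)
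\le M(n,\alpha)\le
O\!\left(\frac{n^4\log^2n}{\alpha^{3/2}}+n^2\log n\right).
\]
\item For every integer $m\ge1$, a list achieving the factor $n^{21/m}$ can be
constructed deterministically in time $n^{O(m)}$. This gives a deterministic
quasi-polynomial approximation scheme for the Shapley value of MCST-saving games.
\end{enumerate}
The exponent $3/2$ has a simple source. To be wrong by a factor $k^2$ about the
saving that player $i$ creates with player $j$, a list must misrepresent the
permutations in which both are among the first $k$. A list of length $M$ has
about $Mk^2/n^2$ such permutations. We show that a network can be tailored to
roughly $n^2/k$ of them and, for a random list, to no more.

The closest precedent for the question is min-wise independence. Broder,
Charikar, Frieze and Mitzenmacher~\cite{broder} showed by a union bound that
$O(n^2/\varepsilon^2)$ permutations can make each element of each set come first
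with the correct frequency, up to relative error $\varepsilon$. Our lists must
also reproduce connection probabilities in all graphs. Mitchell et
al.~\cite{mitchell} design permutation samples for general games by
quasi-Monte Carlo methods, without relative-error guarantees. Our upper bounds
use the two-player estimate of Aziz and de~Keijzer~\cite{aziz} and of~\cite{jm},
and a sparsification argument of Goemans and Vondr\'ak~\cite{gv}. The explicit
lists use bounded independence, whose effect on percolation and connectivity
was studied in~\cite{alon,bgp,doron}.

Section~\ref{section:pre} fixes the notation. Section~\ref{section:tests}
expresses marginal contributions through two-terminal connectivity.
Sections~\ref{section:upper} and~\ref{section:lower} prove the upper and lower
bounds. Section~\ref{section:explicit} gives the deterministic construction,
and Section~\ref{section:conclusion} restates the results for cost shares.

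\section{Preliminaries}\label{section:pre}

Let $N=\{1,\dots,n\}$ be the set of players, where $n\ge2$. Let $r$ be the
root and put $N_r=N\cup\{r\}$. A \emph{network} assigns a weight $w(a,b)\ge0$
to each edge of the complete graph on $N_r$. For $S\subseteq N$, let $c(S)$ be
the least weight of a spanning tree on $S\cup\{r\}$. The \emph{MCST game} is
$(N,c)$, and the \emph{MCST-saving game} is $(N,v)$ with
\[
v(S)=\sum_{i\in S}w(r,i)-c(S).
\]
Both are called \emph{simple} if all weights are $0$ or $1$.

For a permutation $\pi$ of $N$, let $\Prec(\pi,i)$ be the set of predecessors
of $i$, and put
\[
\Merg(\pi,i)=v(\Prec(\pi,i)\cup\{i\})-v(\Prec(\pi,i)).
\]
The \emph{Shapley value} $\phi_i$ is the mean of $\Merg(\pi,i)$ over all $\pi$.

A \emph{list} $L$ of \emph{length} $M$ consists of permutations
$\pi_1,\dots,\pi_M$ and coefficients $\lambda_1,\dots,\lambda_M\ge0$ with sum
one. It is \emph{uniform} if all coefficients equal $1/M$. It defines the
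random-order value~\cite{weber}
\[
\phi_i^L=\sum_{m=1}^M\lambda_m\Merg(\pi_m,i).
\]
We call $L$ \emph{$\alpha$-universal} if
\[
\phi_i/\alpha\le\phi_i^L\le\alpha\phi_i
\qquad\text{for every network and every }i\in N.
\]
Thus $M(n,\alpha)$ is the least length of an $\alpha$-universal list.

We use the following consequence of the decomposition of Norde, Moretti and
Tijs~\cite{norde}; see~\cite[Corollary~4.6]{jm}.

\begin{Theorem}\label{thm:decomp}
Every MCST-saving game is a non-negative linear combination of finitely many
simple MCST-saving games on the same players.
\end{Theorem}

A \emph{$p$-random subset} contains each element independently with probability
$p$. If $\hat\mu$ is the average of $M$ independent $0$-$1$ variables of mean
$\mu$, Bernstein's inequality gives
$\Pr[|\hat\mu-\mu|>x]\le2\exp(-Mx^2/(2\mu+2x/3))$ for $x>0$. In particular,
\begin{equation}\label{eq:bern}
\Pr[\,|\hat\mu-\mu|>x\,]\le2e^{-\varepsilon xM/3}
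\qquad(0<\varepsilon\le1,\ x\ge\varepsilon\mu).
\end{equation}

\section{Marginal Contributions in MCST-Saving Games}\label{section:tests}

Let $G$ be a graph on $N_r$ and let $i,j$ be distinct players. For
$S\subseteq N\setminus\{i\}$, define
\[
f_{G,i,j}(S)=\one\bigl[\,j\in S,\text{ and $i,j$ lie in different components of }
G[S\cup\{i,r\}]\,\bigr].
\]
We call $f=f_{G,i,j}$ a \emph{test} of player $i$, and write $f(\pi)$ for
$f(\Prec(\pi,i))$. Let $\mu(f)$ be its mean over all permutations, and put
$\mu^L(f)=\sum_m\lambda_mf(\pi_m)$.

A test is \emph{proper} if $f(\{j\})=1$. Every other test vanishes identically.
A proper test equals one on all permutations that begin with $j,i$, so
\begin{equation}\label{eq:gap}
\mu(f)\ge\frac1{n(n-1)}\ge\frac1{n^2}.
\end{equation}

As in Owen's formula~\cite{owen}, a random permutation can be generated by
sorting independent uniform arrival times $t_u\in[0,1]$. Conditioning on
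$t_i=p$ gives
\begin{equation}\label{eq:owen}
\mu(f)=\int_0^1p\,q_f(p)\,dp.
\end{equation}
Here $q_f(p)$ is the probability that $f(X\cup\{j\})=1$ for a $p$-random subset
$X$ of $N\setminus\{i,j\}$.

\begin{Lemma}\label{lem:tests}
In every MCST-saving game, $\Merg(\cdot,i)$ is a non-negative linear combination
of proper tests of $i$. Consequently, a list is $\alpha$-universal if
$\mu(f)/\alpha\le\mu^L(f)\le\alpha\mu(f)$ for all proper tests $f$.
\end{Lemma}

\begin{proof}
By Theorem~\ref{thm:decomp}, we may assume that the game is simple. Let $G$ be
the graph of its zero-weight edges, and let $\kappa$ denote the number of
components. Then $c(S)=\kappa(G[S\cup\{r\}])-1$.

Let $j_1,\dots,j_d$ be the neighbours of $i$ in $N$. Obtain $G_a$ from $G$ by
deleting the edges $\{i,j_b\}$ with $b>a$. In $G_0$, player $i$ is isolated if
$w(r,i)=1$ and is adjacent only to $r$ otherwise. With $S'=S\cup\{i,r\}$, we
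therefore have
\[
v(S\cup\{i\})-v(S)=\kappa(G_0[S'])-\kappa(G_d[S'])
=\sum_{a=1}^df_{G_{a-1},i,j_a}(S).
\]
The last equality holds because a new edge lowers $\kappa$ by one exactly when
its ends were in different components.
\end{proof}

All our lower bounds use the following games. Given distinct players $i,j$ and
a graph $G$ on $N_r\setminus\{i\}$, assign weight zero to $\{i,j\}$, to
$\{i,r\}$ and to the edges of $G$, and weight one to all other edges. We call
the resulting saving game the \emph{$(i,j)$-game of $G$}. The proof above, with
$d=1$, gives the next statement.

\begin{Cor}\label{cor:game}
In the $(i,j)$-game of $G$, the function $\Merg(\cdot,i)$ is a single test. It
equals one exactly when $j$ precedes $i$ and $G$ has no $j$--$r$ path whose
inner vertices all precede $i$.
\end{Cor}

\section{Monte Carlo Method for All Networks}\label{section:upper}

In this section, $L$ is the uniform list of $M$ independent random
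permutations. Thus $\phi^L$ is the output of Algorithm~1 of~\cite{jm}.

\subsection{Small Relative Error}

\begin{Theorem}\label{thm:upper1}
Let $0<\varepsilon,\delta<1$ and
$M\ge3n^2\bigl(n^2+\ln(2/\delta)\bigr)/\varepsilon^2$.
With probability at least $1-\delta$, the inequality
$|\phi_i^L-\phi_i|\le\varepsilon\phi_i$ holds for all networks and all players
simultaneously.
\end{Theorem}

\begin{proof}
There are at most $n^22^{n(n+1)/2}\le e^{n^2}$ tests. By~\eqref{eq:bern}
and~\eqref{eq:gap}, a proper test violates
$|\mu^L(f)-\mu(f)|\le\varepsilon\mu(f)$ with probability at most
$2\exp(-\varepsilon^2M/(3n^2))$. Apply the union bound and
Lemma~\ref{lem:tests}.
\end{proof}

\subsection{Large Approximation Factors}

For large $\alpha$ we take the union bound over sparse graphs only. For a graph
$F$ on $N_r$ and distinct $a,b\in N_r$, let $q_F^{ab}(p)$ be the probability
that $a$ and $b$ lie in different components of $F[X\cup\{a,b,r\}]$, where $X$
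is a $p$-random subset of $N$. For a given $p$, let $\overline F$ be the graph
of all pairs $\{a,b\}$ with $q_F^{ab}(p)\le n^{-4}$. The following lemma adapts
the argument of Goemans and Vondr\'ak~\cite{gv}.

\begin{Lemma}\label{lem:sparse}
Let $0<p\le1$ and $\ell=\lceil4\log_2n\rceil$. Every graph $G$ on $N_r$
satisfies $F\subseteq G\subseteq\overline F$ for some graph $F$ with at most
$2n\ell/p$ edges.
\end{Lemma}

\begin{proof}
Start with $F$ empty and scan the edges of $G$. Add $\{a,b\}$ to $F$ if the
current graph has $q_F^{ab}(p)>n^{-4}$. These probabilities can only decrease
as $F$ grows, so $F\subseteq G\subseteq\overline F$ at the end.

Put $p_0=p/\ell$. The union of $\ell$ independent $p_0$-random sets is a
$p'$-random set with $p'\le p$. Hence $q_F^{ab}(p)\le q_F^{ab}(p_0)^\ell$, as
in~\cite{bt}. So every edge had $q_F^{ab}(p_0)\ge1/2$ just before it was added.

Let $X$ be $p_0$-random. Call an edge of $F$ \emph{useful} if its ends lie in
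$X\cup\{r\}$ and are not connected by earlier edges of $F$ inside
$X\cup\{r\}$. Each edge of $F$ is useful with probability at least $p_0^2/2$.
The useful edges form a forest, so their expected number is at most
$\Exp|X|=np_0$. Thus $F$ has at most $2n/p_0$ edges.
\end{proof}

\begin{Theorem}\label{thm:upper2}
There is an absolute constant $C$ with the following property. If $\alpha\ge2$
and
\[
M\ge C\left(\frac{n^4\ln^2n}{\alpha^{3/2}}+n^2\ln n\right),
\]
then $L$ is $\alpha$-universal with probability at least $1-1/n$.
\end{Theorem}

\begin{proof}
For $\alpha<36$, use Theorem~\ref{thm:upper1} with $\varepsilon=1/2$. The case
$\alpha>36n^2$ follows from the case $\alpha=36n^2$, where the term $n^2\ln n$
dominates. We may therefore assume that $p=\sqrt\alpha/(6n)$ lies in $[1/n,1]$.

Generate the permutations from arrival times. Given a test $f=f_{G,i,j}$, take
$F$ from Lemma~\ref{lem:sparse} and define the $0$-$1$ variables
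\[
f^-=f_{\overline F,i,j}\cdot\one[t_i>p],\qquad
f^+=f_{F,i,j}\cdot\one[t_i>p]+\one[t_j<t_i\le p].
\]
Then $f^-\le f\le f^+$.

Suppose that $t_i>p$ and $f^-\ne f^+$. Then some edge $\{a,b\}$ of
$\overline F$ joins two components of $F[\Prec(\pi,i)\cup\{i,r\}]$. The set
$X=\{u:t_u\le p\}$ is contained in $\Prec(\pi,i)$, so $a$ and $b$ are also
separated in $F[X\cup\{a,b,r\}]$. By the definition of $\overline F$, the
probability that such an edge exists is at most $n^2\cdot n^{-4}\le p^2$. Hence
\begin{equation}\label{eq:bracket}
\Exp f^+-\Exp f^-\le p^2/2+p^2\le2p^2.
\end{equation}

The variables $f^\pm$ are determined by $(F,i,j)$, so there are only
$\exp(O(p^{-1}n\ln^2n))$ of them. Apply~\eqref{eq:bern} to each, with
$\varepsilon=1/2$ and $x=\frac12\Exp f^\pm+p^2$. Each failure probability is at
most $2e^{-p^2M/6}$, and $M\ge(C/216)p^{-3}n\ln^2n$. For large $C$, none of them
fails, with probability at least $1-1/(2n)$. In that event,
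\eqref{eq:bracket} gives
\[
\mu^L(f)\le\tfrac32\mu(f)+4p^2,\qquad \mu(f)\le2\mu^L(f)+4p^2
\]
for all tests $f$.

Since $M\ge Cn^2\ln n$, inequality~\eqref{eq:bern} also shows that, with
probability at least $1-1/(2n)$, each ordered pair begins at least $M/(2n^2)$
of the permutations. Then $\mu(f)$ and $\mu^L(f)$ are both at least $1/(2n^2)$
for every proper test. Their ratio, in either order, is at most
$2+8p^2n^2=2+2\alpha/9\le\alpha$. Lemma~\ref{lem:tests} completes the proof.
\end{proof}

\section{Lower Bounds}\label{section:lower}

The lists in this section are arbitrary. For distinct players $i,j$, put
$W=N\setminus\{i,j\}$. If $j$ precedes $i$ in $\pi$, we call
$\Prec(\pi,i)\setminus\{j\}\subseteq W$ the \emph{$(i,j)$-prefix} of $\pi$.
For $0\le h\le n-2$, a permutation has a prefix of size $h$ for exactly $h+1$
ordered pairs $(i,j)$. A graph \emph{links} a set $Q\subseteq W$ if it has a
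$j$--$r$ path with all inner vertices in $Q$.

\subsection{Large Approximation Factors}

Given a short list, we construct a graph that links nearly all of its prefixes,
apart from the very small ones, but seldom links a random set of size about
$k/16$. One would like to plant a long path in each prefix. However, the list
may use some players so often that their degrees become too large. We
therefore cap the number of paths through each player, and link the remaining
prefixes through a small random set of hubs.

\begin{Lemma}\label{lem:plant}
Let $k$ be an integer with $2\le k\le n$, and put $\ell=\lceil\log_2k\rceil$
and $s=10\ell^2$. If an $\alpha$-universal list has length
$M\le n^4/(24s^3k^3)$, then $\sqrt\alpha\ge k/(192s)$.
\end{Lemma}

\begin{proof}
Call a prefix $Q$ \emph{medium} if $2s\le|Q|\le sk$. Define
\[
b(h)=\begin{cases}
1&(h<2s),\\
\ell\exp\bigl(-\max\{s,h/k\}/\ell\bigr)&(h\ge2s).
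\end{cases}
\]
For $h\ge2s$ we have $b(h)\le\ell e^{-5\ell}e^{-h/(2k\ell)}$. Using
$\ell\le k\le e^\ell$, we get
\[
\sum_{h\ge0}(h+1)b(h)\le s(2s+1)+\ell e^{-5\ell}(4k\ell)^2
\le s(2s+1)+16\le3s^2.
\]

\smallskip\noindent
\emph{Step 1: the pair $(i,j)$.}
Let $Q_m$ be the $(i,j)$-prefix of $\pi_m$, when it exists. Summed over all
ordered pairs, the two quantities in~\eqref{eq:pair} below are at most $2skM$
and $3s^2$, respectively. There are at least $n^2/2$ pairs. By Markov's
inequality, some pair satisfies both
\begin{equation}\label{eq:pair}
\sum_{m:\,Q_m\text{ medium}}\frac1{|Q_m|}\le\frac{12skM}{n^2}
\qquad\text{and}\qquad
\sum_{m:\,Q_m\text{ exists}}\lambda_m\,b(|Q_m|)\le\frac{18s^2}{n^2}.
\end{equation}
Fix this pair.

\smallskip\noindent
\emph{Step 2: representatives.}
Put $D=\lceil n/k\rceil\le2n/k$. Process the medium prefixes in non-decreasing
order of size, and call a player \emph{full} once it has been selected $D$
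times. If the current prefix $Q_m$ has at least $s$ players that are not full,
select $s$ of them to form a set $R_m$. Otherwise skip $Q_m$.

Put $\theta_u=2s/h\le1$ if $u$ became full at a prefix of size $h$, and
$\theta_u=0$ if $u$ never became full. In the first case $u$ was selected for
$D$ prefixes, each of size at most $h$. Together with~\eqref{eq:pair}, this gives
\begin{equation}\label{eq:theta}
\sum_{u\in W}\theta_u
\le\frac{2s^2}{D}\sum_{m:\,Q_m\text{ medium}}\frac1{|Q_m|}
\le\frac{24s^3k^2M}{n^3}\le\frac nk.
\end{equation}
A skipped prefix $Q$ has more than $|Q|-s\ge|Q|/2$ players that were already
full. Each of them has $\theta_u\ge2s/|Q|$, so
\begin{equation}\label{eq:skip}
\sum_{u\in Q}\theta_u\ge s.
\end{equation}

\smallskip\noindent
\emph{Step 3: the graph.}
Give each $u\in W$ a uniform colour from $\{1,\dots,\ell\}$, and make it a
\emph{hub} with probability $\max\{\theta_u,1/k\}$. All choices are
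independent. Define a random graph $G$ as follows.
\begin{itemize}
\item Join $j$ to all players of colour $1$, and $r$ to all players of colour $\ell$.
\item Join any two hubs of consecutive colours.
\item In each set $R_m$ that contains all colours, add one path whose vertices
have the colours $1,\dots,\ell$ in this order.
\end{itemize}

We claim that $G$ fails to link $Q_m$ with probability at most $b(|Q_m|)$.
This is trivial if $|Q_m|<2s$. If $R_m$ was selected, it misses some colour
with probability at most $\ell e^{-s/\ell}$. In the remaining cases, $Q_m$ is
linked whenever it contains a hub of every colour. It has no hub of a given
colour with probability at most $e^{-s/\ell}$ if it was skipped,
by~\eqref{eq:skip}, and at most $e^{-|Q_m|/(k\ell)}$ if $|Q_m|>sk$. This proves
the claim. By Corollary~\ref{cor:game} and~\eqref{eq:pair}, the $(i,j)$-game of
$G$ satisfies
\begin{equation}\label{eq:small}
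\Exp_G[\phi_i^L]\le18s^2/n^2.
\end{equation}

\smallskip\noindent
\emph{Step 4: the Shapley value.}
By~\eqref{eq:theta}, the expected number of hubs is at most $2n/k$. With
probability at least $1/2$ there are at most $4n/k$ hubs. In that event, $G[W]$
has maximum degree at most $4n/k+2D\le8n/k$.

Fix such a graph $G$. Every $j$--$r$ path passes through all colours, so it
contains a path of $G[W]$ with $\ell$ vertices. For $p\le p_0=k/(16n)$, a
$p$-random subset of $W$ is therefore linked with probability at most
\[
n(8n/k)^{\ell-1}p^\ell\le\frac k{16}\,2^{1-\ell}\le\frac18.
\]
Formula~\eqref{eq:owen} gives $\phi_i\ge p_0^2/4$. Hence
$\Exp_G[\phi_i]\ge p_0^2/8=k^2/(2048n^2)$.

Universality means that $\phi_i\le\alpha\phi_i^L$ for every outcome of $G$.
Taking expectations and using~\eqref{eq:small}, we obtain
$\alpha\ge k^2/(192s)^2$.
\end{proof}

\begin{Theorem}\label{thm:lower1}
For all $n\ge2$ and $\alpha\ge2$, we have $M(n,\alpha)\ge n(n-1)$ and
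\[
M(n,\alpha)=\Omega\!\left(\frac{n^4}{\alpha^{3/2}\ln^{12}\alpha}\right),
\]
where the implied constant is absolute.
\end{Theorem}

\begin{proof}
Let $G$ join every player of $W$ to both $j$ and $r$. In the $(i,j)$-game of
$G$, we have $\Merg(\pi,i)=1$ exactly when $\pi$ begins with $j,i$. So every
ordered pair must begin some permutation of the list, and
$M(n,\alpha)\ge n(n-1)$.

Let $k\ge2$ be the least integer with $k>192s\sqrt\alpha$, where
$s=10\lceil\log_2k\rceil^2$. Then $k=O(\sqrt\alpha\ln^2\alpha)$ and
$s=O(\ln^2\alpha)$. It remains to note that $M(n,\alpha)\ge n^4/(24s^3k^3)$.
This follows from Lemma~\ref{lem:plant} if $k\le n$, and from the first bound
if $k>n$.
\end{proof}

Theorems~\ref{thm:upper1} and~\ref{thm:lower1} show that
$M(n,\alpha)=\Theta(n^4)$ for every fixed $\alpha>1$.

\subsection{Small Relative Error}

We use two standard inequalities. First, a polynomial $g$ of degree at most $T$
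satisfies $\max|g'|\le4T^2\max|g|$ on $[0,1/2]$ (A.~Markov). Second, a
polynomial $Z$ of degree at most $d$ in independent uniform signs satisfies
$(\Exp Z^2)^{1/2}\le e^d\,\Exp|Z|$ \cite[Theorem~9.22]{odonnell}.

\begin{Theorem}\label{thm:lower2}
Fix an integer $d\ge3$. For all $n\ge2$ and $0<\varepsilon\le1/2$,
\[
M(n,1+\varepsilon)=\Omega\!\left(\min\left\{
\frac{n^4}{\varepsilon^2\ln^{4d}(1/\varepsilon)},\ n^{d+2}\right\}\right),
\]
where the implied constant depends only on $d$.
\end{Theorem}

\begin{proof}
All constants below may depend on $d$. We may assume that $n$ is large, and, by
Theorem~\ref{thm:lower1}, that $\varepsilon$ is small. Put
$\eta=\varepsilon\ln^{2d}(1/\varepsilon)$. Let $L$ be a
$(1+\varepsilon)$-universal list of length $M$.

Fix $(i,j)$ and disjoint sets $B_1,\dots,B_d\subseteq W$ of size
$b=\lfloor(n-2)/d\rfloor$. For $Q\subseteq W$, let $a^L(Q)$ be $n(n-1)$ times
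the total coefficient of the permutations in $L$ with $(i,j)$-prefix $Q$. For
the uniform list of all permutations, this quantity is
$a(Q)=(|Q|+1)/\binom{n-2}{|Q|}$. Put $\nu=a^L-a$.

Take $Z\subseteq W$, $Y\subseteq B_1\times B_2$ and $t\in[0,3/4]$, and build a
random graph. Join $j$ to $B_1$ and $r$ to $B_2$, and add the edges in
$(B_1\times B_2)\setminus Y$. Join each player of $W\setminus Z$ to both $j$
and $r$, and do the same for each player of $Z$ independently with probability
$1-t$. Call $Q$ \emph{admissible} if $Q\subseteq Z$ and
$(Q\cap B_1)\times(Q\cap B_2)\subseteq Y$. An admissible set is left unlinked
with probability $t^{|Q|}$, and every other set is always linked. Averaging
$|\phi_i^L-\phi_i|\le\varepsilon\phi_i$ over the $(i,j)$-games of this graph gives
\[
|g(t)|\le\varepsilon\sum_{h\ge0}(h+1)t^h\le16\varepsilon,
\qquad\text{where}\quad
g(t)=\sum_{Q\text{ admissible}}\nu(Q)\,t^{|Q|}.
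\]

In particular, the sum of $(a(Q)+a^L(Q))(3/4)^{|Q|}$ over admissible sets is at
most $48$. On $[0,1/2]$, the terms of $g$ of degree greater than $T$ therefore
contribute at most $48(2/3)^T$. This is at most $\varepsilon$ for some
$T=O(\ln(1/\varepsilon))$ with $T\ge d$. Apply A.~Markov's inequality $d$ times
to the remaining polynomial. It shows that the coefficient of $t^d$ in $g$ is
$O(\eta)$ in absolute value.

Now let $Z_1=B_1$, $Z_2=B_2$, and $Z_e\subseteq B_e$ for $e\ge3$. Apply this
coefficient bound with $Z=\bigcup_{e\in I}Z_e$ for each
$I\subseteq\{1,\dots,d\}$. Inclusion--exclusion over $I$ leaves just the sets
of size $d$ that meet every $Z_e$. Identifying these sets with tuples
$u\in B_1\times\dots\times B_d$, we obtain
\begin{equation}\label{eq:multi}
\Bigl|\sum_u\nu(u)\,y(u_1,u_2)\,z_3(u_3)\cdots z_d(u_d)\Bigr|=O(\eta)
\end{equation}
for all $0$-$1$ functions $y,z_3,\dots,z_d$. By multilinearity, the same holds
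for $\pm1$ functions. Choose the values of $z_3,\dots,z_d$ as independent
uniform signs, and then choose $y$ to maximize the sum. The second standard
inequality gives
\begin{equation}\label{eq:mixed}
\sum_{u_1,u_2}\Bigl(\sum_{u_3,\dots,u_d}\nu(u)^2\Bigr)^{1/2}=O(\eta).
\end{equation}

Let $m_{ij}$ be the number of tuples with $a^L(u)>0$. Let $Y$ consist of the
pairs $(u_1,u_2)$ that extend to at most $2m_{ij}/b^2$ such tuples, so that
$|Y|\ge b^2/2$. Let $A$ be the sum of $a^L(u)$ over the tuples with
$(u_1,u_2)\in Y$. Every tuple has $a(u)=\Theta(n^{-d})$, and $\eta$ is small.
So~\eqref{eq:multi}, with $y=\one_Y$ and $z_e\equiv1$, gives $A=\Omega(1)$.

On the other hand, use $a^L\le a+|\nu|$ on the tuples with $a^L(u)>0$. The
Cauchy--Schwarz inequality and~\eqref{eq:mixed} give
\[
A=O\bigl(m_{ij}n^{-d}+\eta\sqrt{m_{ij}}/n\bigr).
\]
Hence $m_{ij}=\Omega(\min\{n^d,n^2/\eta^2\})$ for every pair $(i,j)$. Finally,
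$\sum_{i,j}m_{ij}\le(d+1)M$, since a permutation has a prefix of size $d$ for
only $d+1$ pairs.
\end{proof}

If $\varepsilon\ge n^{-A}$ for a constant $A\ge 1$, take $d\ge2A+2$. Then
Theorem~\ref{thm:lower2} matches Theorem~\ref{thm:upper1} up to a power of
$\ln(1/\varepsilon)$.

\begin{remark}
Both lower bounds use only simple games. Adding one to every weight leaves $v$
unchanged and produces weights in $\{1,2\}$. The bounds therefore hold even if
the list has to serve only networks that satisfy the triangle inequality.
\end{remark}

\section{Deterministic Construction}\label{section:explicit}

We now replace independent arrival times by the values of a low-degree
polynomial, following Joffe~\cite{joffe}. The analysis certifies disconnection
by potentials and connection by flows, as in the span program for
connectivity~\cite{belovs}. A small change of density damps the high-degree
terms of these certificates. A related use of noise appears in~\cite{hlv}.

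For $\beta>1$ and $0<p<1$, define $p^-<p<p^+$ by
$p^\pm/(1-p^\pm)=\beta^{\pm1}p/(1-p)$.

\begin{Lemma}\label{lem:fool}
Let $f=f_{G,i,j}$ be a test and let $\ell\ge1$ be an integer. Let $X$ be a
random subset of $W=N\setminus\{i,j\}$ whose indicators have mean $p$ and are
$2\ell$-wise independent. Put $\tilde q=\Pr[f(X\cup\{j\})=1]$ and
$\eta=n^{3/2}\beta^{-\ell/2}$. Then
\[
q_f(p^+)-2\eta\le\tilde q\le q_f(p^-)+2\eta.
\]
\end{Lemma}

\begin{proof}
Take independent uniform variables $\xi_u\in[0,1]$ for $u\in W$. Put
$x_u=\one[\xi_u\le p]$ and $y_u=\one[\xi_u\le p']$, where $p'$ is $p^+$ or
$p^-$. Put $x_u=y_u=1$ for $u\in\{i,j,r\}$. An edge $\{a,b\}$ of $G$ is
\emph{$x$-open} if $x_ax_b=1$, and likewise for $y$.

For $u\in W$, let $\hat x_u,\hat y_u$ be the standardized variables. Their
correlation is $\rho=\beta^{-1/2}$, so $\Exp[\hat y_u\mid x]=\rho\hat x_u$.
A function $g=\sum_{T\subseteq W}g_T\prod_{u\in T}\hat y_u$ therefore has
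\[
\Exp[g\mid x]=\sum_{T\subseteq W}\rho^{|T|}g_T\prod_{u\in T}\hat x_u.
\]
Let $Pg$ be the part of this sum with $|T|<\ell$. The map $P$ is linear and
fixes constants. By Parseval's identity,
\begin{equation}\label{eq:trunc}
\|Pg\|_2\le\|g\|_2,\qquad
\bigl\|Pg-\Exp[g\mid x]\bigr\|_2\le\rho^\ell\|g\|_2.
\end{equation}
A polynomial of degree at most $2\ell$ has the same mean at $x$ as at the
indicator vector of $X$. Let $g_a(y)$ indicate that $a$ is joined to $i$ by a
$y$-open path, so that $g_i\equiv1$.

\smallskip\noindent
\emph{Lower bound.}
Take $p'=p^+$, so that $y\ge x$. If $\{a,b\}$ is $x$-open, then
$\Exp[g_a-g_b\mid x]=0$. By~\eqref{eq:trunc}, the polynomial
\[
R=\sum_{\{a,b\}\in E(G)}x_ax_b\,(Pg_a-Pg_b)^2
\]
has mean at most $n^2\rho^{2\ell}$. If an $x$-open path joins $i$ to $j$, the
Cauchy--Schwarz inequality along that path gives $1\le|Pg_j|+\sqrt{nR}$.
Evaluate this at $X$ and take $L_2$ norms. Both $(Pg_j)^2$ and $R$ have degree
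at most $2\ell$, so
\[
\sqrt{1-\tilde q}\le\sqrt{1-q_f(p^+)}+\eta.
\]

\smallskip\noindent
\emph{Upper bound.}
Take $p'=p^-$, so that $y\le x$. For each $y$ with $g_j(y)=1$, fix a simple
$y$-open path from $i$ to $j$, and let $\psi_{ab}(y)=-\psi_{ba}(y)$ be the unit
flow along it. Put $\psi=0$ for all other $y$. If $\{a,b\}$ is not $x$-open,
then $\Exp[\psi_{ab}\mid x]=0$. A path has at most $n$ edges, so
by~\eqref{eq:trunc} the polynomial
\[
R'=\sum_{\{a,b\}\in E(G)}(1-x_ax_b)\,(P\psi_{ab})^2
\]
has mean at most $n\rho^{2\ell}$.

For every vertex set $A$ that contains $i$ but not $j$, the net flow out of $A$
is $g_j$. By linearity, the sum of $P\psi_{ab}$ over the edges leaving $A$
equals $Pg_j$ at every $x$. If no $x$-open path joins $i$ to $j$, let $A$ be
the set of vertices reached from $i$ by $x$-open paths. No edge leaving $A$ is
$x$-open, so $|Pg_j|\le n\sqrt{R'}$, and hence
$1\le|P(1-g_j)|+n\sqrt{R'}$. Taking norms as before gives
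\[
\sqrt{\tilde q}\le\sqrt{q_f(p^-)}+\eta.
\]
For $a,b\in[0,1]$, the inequality $\sqrt a\le\sqrt b+\eta$ implies
$a\le b+2\eta$. This yields both bounds.
\end{proof}

\begin{algorithm}[ht]
\caption{}\label{algo}
\begin{algorithmic}
\Input the number $n$ of players and an integer $m\ge1$.
\Output a uniform list $L$.
\State Set $k\gets2m+10$. If $k\ge n$, output all $n!$ permutations and stop.
\State Find a prime $z$ with $n^{25}\le z\le2n^{25}$.
\For{each polynomial $h$ over $\mathbb F_z$ of degree less than $k$}
\State Sort the players $u$ by $h(u)\in\{0,\dots,z-1\}$, breaking ties by index.
\State Append this permutation to $L$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:explicit}
Algorithm~\ref{algo} runs in time $n^{O(m)}$, and its output is
$n^{21/m}$-universal.
\end{Theorem}

\begin{proof}
The time bound and the case $k\ge n$ are clear, so let $k<n$. Choose $h$
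uniformly, and put $t_u=(h(u)+\xi_u)/z$ with independent uniform
$\xi_u\in[0,1)$. Any $k$ of these times are independent and uniform. The
players with $t_u<t_i$ are the predecessors of $i$ in the permutation given by
$h$, unless $h(u)=h(i)$ for some $u\ne i$. That exception has probability at
most $n^{-24}$.

Put $\ell=m+4$ and $\beta=n^{10/m}$. Then the error term of
Lemma~\ref{lem:fool} is $\eta=\beta^{-2}n^{-7/2}\ge n^{-24}$. Let
$f=f_{G,i,j}$ be a proper test. For almost every $p$, conditionally on $t_i=p$
and $t_j<p$, the set $\{u\in W:t_u<p\}$ satisfies the hypothesis of the lemma,
because $k-2=2\ell$. Integrating against $p\,dp$ and allowing for ties gives
\[
\int_0^1p\,q_f(p^+)\,dp-2\eta\le\mu^L(f)\le\int_0^1p\,q_f(p^-)\,dp+2\eta.
\]
The map $p\mapsto p^+=\beta p/(1+(\beta-1)p)$ is an increasing bijection of
$[0,1]$ with inverse $p\mapsto p^-$. It satisfies $p^+\le\beta p$, and its
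derivative is at most $\beta$. A change of variables and~\eqref{eq:owen} now give
\[
\beta^{-2}\mu(f)-2\eta\le\mu^L(f)\le\beta^2\mu(f)+2\eta.
\]
Since $n>12$, inequality~\eqref{eq:gap} gives $2\eta\le\beta^{-2}\mu(f)/n$.
As $m<n$, the ratio of $\mu^L(f)$ and $\mu(f)$, in either order, is at most
\[
\beta^2(1-1/n)^{-1}\le n^{20/m}e^{1/(n-1)}\le n^{21/m}.
\]
Apply Lemma~\ref{lem:tests}.
\end{proof}

Each permutation requires $n$ minimum spanning tree computations. Taking
$m=\lceil21/\gamma\rceil$ or $m=\lceil42\varepsilon^{-1}\ln n\rceil$ gives the
following, where we count arithmetic operations.

\begin{Cor}\label{cor:det}
All Shapley values of an MCST-saving game can be approximated deterministically
\begin{description}
\item[\rm(1)] within a factor $n^\gamma$ in polynomial time, for each fixed $\gamma>0$;
\item[\rm(2)] within a factor $1+\varepsilon$ in time
$n^{O(\varepsilon^{-1}\log n)}$, for $0<\varepsilon\le1$.
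\end{description}
\end{Cor}

\section{Summary and Conclusions}\label{section:conclusion}

\subsection{MCST Game}

The Shapley value of $(N,c)$ is $\varphi_i=w(r,i)-\phi_i$. A list $L$ charges
player $i$ the amount $\varphi_i^L=w(r,i)-\phi_i^L$, and these charges add up
to $c(N)$ exactly. Theorems~\ref{thm:upper1}, \ref{thm:lower1}
and~\ref{thm:explicit} give the following statement for the error measure used
in~\cite{jm}.

\begin{Cor}
Fix $0<\varepsilon<1$, and consider the lists that satisfy
\[
|\varphi_i^L-\varphi_i|\le\varepsilon\,\bigl(w(r,i)-\varphi_i\bigr)
\]
for every network on $n$ players and every player $i$.
\begin{description}
\item[\rm(1)] The shortest such list has length $\Theta(n^4)$.
\item[\rm(2)] Such a list can be constructed deterministically in time $n^{O(\log n)}$.
\end{description}
\end{Cor}

\subsection{Concluding Remarks}

One sample of permutations can serve all MCST-saving games on $n$ players. For
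every fixed accuracy, its optimal length has order $n^4$. For factors
$\alpha\ge2$, the optimal length is $n^4/\alpha^{3/2}+n^2$ up to logarithmic
factors, and unequal coefficients do not improve on uniform sampling beyond
those factors. The lower bounds concern lists chosen before the network. They
do not restrict algorithms that examine the network first.

The short lists are obtained by a probabilistic argument, whereas our explicit
lists have quasi-polynomial length at fixed accuracy. We leave open whether a
$(1+\varepsilon)$-universal list can be constructed deterministically in
polynomial time for fixed $\varepsilon$. Such a construction would turn
Corollary~\ref{cor:det}(2) into a polynomial-time approximation scheme.

\end{document}
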